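\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill\ensuremath{\Box}\medskip}

\title{Decentralized Low-Rank Fine-Tuning Without a Spectral Gap:\\ Dimension-Free Merging for Convex Losses and I.I.D.\ Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Decentralized Low-Rank Adaptation (LoRA) is evaluated on the merged adapter, obtained by averaging each factor over the clients. Existing guarantees for this adapter deteriorate with the spectral gap of the network, even when all clients sample from one distribution. The factorization is non-convex, so clients that have not heard from each other can drift apart exponentially fast. We introduce \texttt{Sync-LoRA}, which prevents this by replacing the factors in the backward pass with a shared random probe scaled by one rounded number. Suppose the data are i.i.d.\ and the loss is smooth, convex in the weight matrix, and has bounded sample gradients. At every rank and for every sequence of mixing matrices, including disconnected ones, all clients then follow a single unbiased SGD trajectory with high probability. On the LoRA objective with weight decay toward the initialization, the merged adapter approaches stationarity at rate $\tilde O(T^{-1/2})$ in $T$ rounds. The bound is independent of the topology and the matrix dimensions, and polylogarithmic in the number of clients. It requires either four expected broadcast bits per round, or no broadcast and batches of size $\tilde O(T^{3/2})$. We extend it to non-convex losses whose Hessians are bounded and Lipschitz in Frobenius norm, and to second-order stationarity when the Hessian is Lipschitz. Some such structure is necessary: for general smooth losses, any protocol with bounded, non-degenerate adapters and enough clients needs the product of received bits and samples per client to be nearly linear in the adapter size.
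\end{abstract}

\section{Introduction}

LoRA~\cite{lora} adapts a frozen weight matrix by training a product $BA$ of two thin matrices. The factors are cheap to exchange, which suits networks without a server. In \texttt{Dec-LoRA}, due to Ghiasvand, Alizadeh and Pedarsani~\cite{dec}, each client takes gradient steps on its own factors and averages them with its neighbors. That work proves an $O(T^{-1/2})$ stationarity rate for the \emph{merged adapter} $\bar B\bar A$, where the bars denote averages over all $n$ clients.

The purpose of removing the server is to scale with $n$, and the theory does not yet deliver this. The bound of~\cite{dec} contains $(1-\beta^2)^{-2}$, where $1-\beta$ is the spectral gap of the mixing matrix. On a ring this factor has order $n^4$. Yet the experiments of~\cite{dec} with $100$ clients and i.i.d.\ data report an average accuracy of $85.65$ on the ring, against $86.50$ on the complete graph. This raises a basic question: \emph{can a merged adapter be guaranteed to work before information has crossed the network?}

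For convex parameterizations, gossip on i.i.d.\ data does not need a spectral gap~\cite{vogels,takezawa}. LoRA is non-convex even when the loss is convex in the weights, and the available tools each have a large cost. Comparing trajectories directly gives a factor exponential in the training time~\cite{hardt}. Making the clients' updates identical by shared rounding costs a number of samples that grows with the dimension~\cite{ilps,hikly}. Restricting updates to shared random directions costs the trace of the Hessian~\cite{mezo,core}, which grows with the dimension already for multi-output regression. We show that only \emph{negative} curvature has to be paid for. The negative curvature created by a rank-$r$ factorization has Frobenius norm $O(\sqrt r)$ when gradients are bounded, whatever the matrix size.

Our contributions are as follows. \textbf{(1)} We propose \texttt{Sync-LoRA}, which keeps the factor averaging of \texttt{Dec-LoRA} and uses a different unbiased gradient estimator. \textbf{(2)} For i.i.d.\ data and smooth convex losses with bounded sample gradients, we prove a $\tilde O(T^{-1/2})$ rate for the merged adapter on the regularized objective, free of the topology and the matrix dimensions. It needs either a few broadcast bits per round or polynomially large batches. Bounded iterates are proved, not assumed. \textbf{(3)} We extend the result to non-convex losses with Frobenius-bounded, Frobenius-Lipschitz Hessians. With a Lipschitz Hessian we also show that the merged adapter avoids strict saddles in most rounds. \textbf{(4)} We prove that, for bounded non-degenerate adapters, smoothness and bounded gradients alone do not allow both samples and communication to be dimension-free.

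\section{Preliminaries}

\subsection{Low-Rank Adaptation}
The adapted matrix is $W=W_0+BA$, with $B\in\R^{d_1\times r}$ and $A\in\R^{r\times d_2}$. Training starts from $B=0$ and a fixed matrix $A_0$ known to all clients. Put
\[
Z=\begin{bmatrix}B\\ A^\top\end{bmatrix},\qquad
Z_0=\begin{bmatrix}0\\ A_0^\top\end{bmatrix},\qquad
\cH(M)=\begin{bmatrix}0&M\\ M^\top&0\end{bmatrix}.
\]
We regard $x=Z-Z_0$ as a vector in $\R^p$, where $p=r(d_1+d_2)$. A sample $\xi$ has loss $F(W;\xi)$. In terms of $x$ this is $\varphi(x;\xi)=F(W_0+BA;\xi)$, with gradient $\nabla\varphi(x;\xi)=\cH(\nabla F(W;\xi))Z$.

\subsection{Decentralized Fine-Tuning and Merging}
The population objectives are
\[
f(W)=\E F(W;\xi),\qquad \Phi(x)=\E\varphi(x;\xi),\qquad \Phi_\lambda(x)=\Phi(x)+\tfrac\lambda2\|x\|^2 .
\]
Client $i$ holds $x_i^t$ in round $t$ and mixes with weights $Q^t=[q^t_{ij}]$. The metric of~\cite{dec} is the time average of $\|\nabla\Phi(\bar x^t)\|^2$, where $\bar x^t=\frac1n\sum_i x_i^t$. Our bounds hold on the whole convex hull $\mathcal X^t$ of $x_1^t,\dots,x_n^t$. They therefore cover every local adapter and every weighted merge.

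\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|X\|_{L^s}=(\E\|X\|^s)^{1/s}$. The letters $c$ and $C$ denote small and large positive absolute constants, which may change between occurrences.

\section{Proposed Algorithm}\label{sec:alg}

Fix a scale $R>0$. In each round a shared seed supplies an independent uniform probe $\omega\in\{\pm1\}^p$ and an independent uniform dither $u\in[0,1)$. A point $x$ is summarized by
\begin{equation}\label{eq:round}
\mathsf k(x)=\big\lfloor \ip{\omega}{x}/R+u\big\rfloor,\qquad y(x)=R\big(\mathsf k(x)-u+\tfrac12\big).
\end{equation}
This is subtractive dithering~\cite{dither}. For fixed $x$, the error $y(x)-\ip\omega x$ is uniform on $[-R/2,R/2]$ and independent of $\omega$. Hence $\E[y(x)\omega]=x$.

Split $\omega$ into blocks $\Omega_A,\Omega_B$ shaped like the factors. A client averages $K$ sample gradients at its own weights $W_0+BA$ into $\hat G$, and updates
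\begin{equation}\label{eq:lora}
B\leftarrow B-\eta\big(\hat G(A_0+y\Omega_A)^\top+\lambda B\big),\qquad
A\leftarrow A-\eta\big(y\,\Omega_B^\top\hat G+\lambda(A-A_0)\big).
\end{equation}
It then averages both factors with its neighbors. Thus the forward pass uses $Z$, while the backward pass uses $Z_0+y\omega$. As in ordinary LoRA, $\hat G$ is only multiplied by thin matrices.

We analyze a more general update. Given a symmetric $p\times p$ matrix $N(x;\xi)$, set
\begin{align}
\Gamma(x,y;\xi)&=\nabla\varphi(x;\xi)+\lambda x+N(x;\xi)(y\omega-x),\nonumber\\
x_i^{t+1}&=\sum_j q^t_{ij}\Big(x_j^t-\frac\eta K\sum_{l=1}^K\Gamma(x_j^t,y_j^t;\xi^t_{j,l})\Big),\qquad x_i^0=0.\label{eq:update}
\end{align}
Update \eqref{eq:lora} is the case in which $N(x;\xi)$ is the operator $U\mapsto\cH(\nabla F(W;\xi))U$. There are two ways to choose $y_j^t$.

\textbf{Autonomous mode.} Each client uses $y_j^t=y(x_j^t)$. Nothing is communicated beyond the gossip step.

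\textbf{Guided mode.} One client trains an extra \emph{pilot} copy, alone and on fresh samples:
\begin{equation}\label{eq:pilot}
z^{t+1}=z^t-\eta\,\Gamma(z^t,y(z^t);\xi^t),\qquad z^0=0.
\end{equation}
It floods the integers $\mathsf k(z^t)$, stopping if $\|z^t\|>R$, and every client uses $y_j^t=y(z^t)$. Since $\E|\mathsf k(z)|\le2$ for $\|z\|\le R$, a signed unary code needs at most four expected bits per round. The pilot never waits for a message, so the flooding delay is paid once.

For the analysis of the autonomous mode, we define $z^t$ by \eqref{eq:pilot} with $\Gamma$ replaced by its mean over $\xi$. In both modes, $z^t$ is an unbiased SGD run on $\Phi_\lambda$. Appendix~\ref{app:pipe} gives pseudocode.

\section{Convergence Analysis}

We first explain the mechanism. Let $Z'=Z+U$, and let $M,M'$ be the gradients of $f$ at the corresponding weights $W,W'$. Ordinary LoRA gradients differ by
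\[
\cH(M')Z'-\cH(M)Z=\cH(M'-M)Z+\cH(M')U .
\]
The last term is indefinite in $U$ and can separate trajectories exponentially. It disappears if both clients use the same backward factors. What remains satisfies
\begin{equation}\label{eq:mono}
\ip{\cH(M'-M)Z}{U}=\ip{M'-M}{W'-W}-\ip{M'-M}{U_BU_A},
\end{equation}
where $U_B=B'-B$ and $U_A=A'-A$. For convex $f$ the first term is nonnegative, and the second is cubic in $U$.

To share backward factors, the clients only have to agree on one integer. The vector $y\omega$ is a poor approximation of $x$ in norm. However, it is only used after multiplication by the gradient, and $\E\|\cH(M)\omega\|^2=2r\|M\|^2$ in every dimension.

Throughout, fix $\lambda>0$ and $\delta\in(0,1/8)$.

\begin{assumption}\label{as:data}
All samples are independent, come from one distribution, and are independent of the seed. Also $\Phi(0)-\inf\Phi\le\Delta$ for some $\Delta>0$. We set $R^2=4\Delta/(\lambda\delta)$.
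\end{assumption}

\begin{assumption}\label{as:curv}
Let $\bar N(x)=\E N(x;\xi)$. There is $\Lambda\ge\lambda$ such that, on the ball $\|x\|\le2R$:
\begin{enumerate}
\item[(i)] $\|\nabla\varphi(x;\xi)\|\le\Lambda R$ and $\|N(x;\xi)\|\le\Lambda$ for all $\xi$;
\item[(ii)] $\nabla\Phi$ is $\Lambda$-Lipschitz, and $\bar N$ is $(\Lambda/R)$-Lipschitz in Frobenius norm;
\item[(iii)] $\ip{\nabla\Phi(x')-\nabla\Phi(x)-\bar N(x')(x'-x)}{x'-x}\ge-(\Lambda/R)\|x'-x\|^3$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:mix}
The matrices $Q^t$ are deterministic, nonnegative and row-stochastic. We call $\nu=(\max_{t,i}\sum_j(q_{ij}^t)^2)^{-1}\ge1$ the effective number of neighbors.
\end{assumption}

\begin{remark}
For twice differentiable $\Phi$, condition (iii) implies $\nabla^2\Phi\succeq\bar N$. The difference $\nabla^2\Phi-\bar N$ is bounded only in spectral norm, so its trace may have order $p$. Assumption~\ref{as:mix} allows directed and time-varying networks, and allows $Q^t=I$.
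\end{remark}

The next lemma verifies Assumption~\ref{as:curv} for LoRA, with constants that do not involve $d_1$ or $d_2$.

\begin{lemma}\label{lem:lora}
Suppose $\|\nabla F(W;\xi)\|\le G$ for all $W,\xi$, and put $a=\|A_0\|_2+2R$.
\begin{enumerate}
\item[(a)] If $f$ is convex and $L$-smooth, then update \eqref{eq:lora} satisfies Assumption~\ref{as:curv} with $\Lambda=\lambda+2\sqrt r(La^2+Ga/R)$.
\item[(b)] Suppose instead that $F(\cdot;\xi)$ is twice continuously differentiable, $\|\nabla^2F\|\le S_2$, and $\nabla^2f$ is $S_3$-Lipschitz, both in Frobenius norm. Then $N=\nabla^2\varphi$ satisfies it with $\Lambda=\lambda+C\sqrt r(S_2a^2+S_3a^4+Ga/R)$. No convexity is needed.
\end{enumerate}
In case (b), $\nabla^2\Phi$ is $(\Lambda/R)$-Lipschitz in spectral norm on the ball. This also holds in case (a) if $\nabla^2f$ is $L_2$-Lipschitz in spectral norm, after adding $C(La^2+L_2a^4)$ to $\Lambda$.
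\end{lemma}

We can now state the main result. Write $\kappa=\Lambda/(\lambda\delta)$ and $\chi=\log(2nT/\delta)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:mix} hold, let $T\ge C\chi^6\kappa^5$, and set $\eta=c/(\Lambda\sqrt{\kappa T})$. Run either the guided mode with any $K\ge1$, or the autonomous mode with
\[
K\nu\ge C\chi^4\sqrt\kappa\,T^{3/2}/\delta .
\]
With probability at least $1-4\delta$, all iterates with $t<T$ lie in the ball $\|x\|\le2R$, and
\[
\max_{i,\;t<T}\|x_i^t-z^t\|^2\le CR^2\chi^3\sqrt{\frac\kappa T},\qquad
\frac1T\sum_{t=0}^{T-1}\max_{x\in\mathcal X^t}\|\nabla\Phi_\lambda(x)\|^2\le C\Lambda^2R^2\chi^3\sqrt{\frac\kappa T}.
\]
\end{theorem}

A small gradient is a weak certificate for LoRA, since $A=B=0$ is stationary for every unregularized loss. The probe also supplies a stronger one.

\begin{theorem}\label{thm:second}
In the setting of Theorem~\ref{thm:main}, suppose also that $\nabla^2\Phi$ is $(\Lambda/R)$-Lipschitz in spectral norm on the ball. Fix $\gamma\in(0,1]$. With probability at least $1-5\delta$, the conclusions of Theorem~\ref{thm:main} hold, and
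\[
\nabla^2\Phi_\lambda(x)\succeq-\Lambda\big(\gamma+C\chi^{3/2}(\kappa/T)^{1/4}\big)I\qquad\text{for all }x\in\mathcal X^t
\]
in all but a fraction $C\kappa/(\delta\gamma^4T^{1/12})$ of the rounds.
\end{theorem}

\begin{corollary}\label{cor}
Suppose the data are i.i.d., Assumption~\ref{as:mix} holds, and either case of Lemma~\ref{lem:lora} applies. Let $\Phi(0)-\inf\Phi\le\Delta$ and $0<\varepsilon\le1\le\Delta$. In either mode, one can choose $T$ and $K$ polynomial in $r$, $1/\varepsilon$, $\log n$, $\Delta$, $\|A_0\|_2$ and the loss constants so that the following holds. At a uniformly random round $t$, with probability at least $0.9$, every $x\in\mathcal X^t$ satisfies $\|\nabla\Phi(x)\|\le\varepsilon$. If $\nabla^2f$ is Lipschitz, one can also require $\nabla^2\Phi(x)\succeq-\varepsilon I$.
\end{corollary}

\begin{remark}
The metric of~\cite{dec} is introduced there as a substitute for the full gradient at the average of the products. Our results control both differences. First,
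\[
\Big\|\frac1n\sum_iB_iA_i-\bar B\bar A\Big\|=\Big\|\frac1n\sum_i(B_i-\bar B)(A_i-\bar A)\Big\|\le\frac12\max_i\|x_i-z\|^2 .
\]
Second, for $L$-smooth $f$, the bound $\nabla^2\Phi\succeq-\varepsilon I$ gives $\|\nabla f(W)\|_2\le\varepsilon+L\sigma_r(Z)^2$. This is the usual rank-deficiency certificate~\cite{journee}: test the Hessian on $we^\top$, where $w$ is a bottom unit eigenvector of $\cH(\nabla f)$ and $e$ is a least right singular vector of $Z$.
\end{remark}

\subsection{Proof Steps}\label{sec:steps}

Divide $x$ by $R$ and the losses by $\Lambda R^2$. We may then assume
\begin{equation}\label{eq:units}
R=\Lambda=1,\qquad \lambda=\frac1{\kappa\delta}\le1,\qquad \Delta=\frac1{4\kappa},\qquad \eta=\frac{c}{\sqrt{\kappa T}} .
\end{equation}
Let $\tau$ be the first $t$ with $\Phi_\lambda(z^t)-\inf\Phi\ge\lambda/2$, capped at $T$. For $t<\tau$ we have $\|z^t\|<1$, and we put $g_t=\nabla\Phi_\lambda(z^t)$. The following lemmas use these units and are proved in Appendix~\ref{app:conv}.

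\begin{lemma}\label{lem:pilot}
We have $\Pr(\tau<T)\le\delta$ and $\frac1T\E\sum_{t<\tau}\|g_t\|^2\le C\eta$.
\end{lemma}

\begin{lemma}\label{lem:sync}
Run \eqref{eq:update} with $y_j^t=y(z^t)$ for all $j$. Put $\sigma^2=1/(K\nu)$ if the pilot uses exact means, and $\sigma^2=2$ if it uses samples. If
\[
\eta\le c\lambda/\chi^3,\qquad C\chi^3\eta\sigma^2/\lambda\le\rho^2\le\lambda^2/16,
\]
then with probability at least $1-\delta$ we have $\|x_i^t-z^t\|\le\rho$ for all $i$ and $t\le\tau$.
\end{lemma}

\begin{lemma}\label{lem:saddle}
Under the hypotheses of Theorem~\ref{thm:second}, the expected number of $t<\tau$ with $\lambda_{\min}(\nabla^2\Phi_\lambda(z^t))\le-\gamma$ is at most $C\kappa\gamma^{-4}\eta^{1/6}T$.
\end{lemma}

\textbf{Proof of Theorem~\ref{thm:main}.}
Note that $\eta/\lambda=c\delta\sqrt{\kappa/T}$. In the guided mode, apply Lemma~\ref{lem:sync} with $\rho^2=C\chi^3\eta/\lambda$. Its conditions follow from $T\ge C\chi^6\kappa^5$.

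In the autonomous mode, take $\rho=\delta/(3T\sqrt\chi)$. The bounds on $T$ and $K\nu$ give the conditions of Lemma~\ref{lem:sync}. Apply it to an auxiliary system that uses the same samples but is handed the pilot's integers. Consider a round $t<\tau$ in which all auxiliary errors $e_i=x_i^t-z^t$ have norm at most $\rho$. Given $\omega$, the probability over $u$ that some $\mathsf k(x_i^t)$ differs from $\mathsf k(z^t)$ is at most $2\max_i|\ip\omega{e_i}|$. The probe is independent of the errors, so the sub-Gaussian maximal inequality gives
\[
2\,\E_\omega\max_i|\ip\omega{e_i}|\le2\rho\sqrt{2\log(2n)}\le\delta/T .
\]
Thus, except with probability $\delta$, every auxiliary client computes the pilot's integer by itself in all such rounds. On this event and that of Lemma~\ref{lem:sync}, induction shows that the real and auxiliary systems coincide up to time $\tau$.

In both modes, Lemma~\ref{lem:pilot} and Markov's inequality give $\tau=T$ and $\frac1T\sum_t\|g_t\|^2\le C\eta/\delta\le C\sqrt{\kappa/T}$, except with probability $2\delta$. Every $x\in\mathcal X^t$ is within $\rho$ of $z^t$, so $\|\nabla\Phi_\lambda(x)\|\le\|g_t\|+2\rho$. Finally, $\rho^2\le C\chi^3\sqrt{\kappa/T}$.\done

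\textbf{Proof of Theorem~\ref{thm:second}.}
Apply Markov's inequality to Lemma~\ref{lem:saddle} and use $\eta\le T^{-1/2}$. Passing from $z^t$ to $x\in\mathcal X^t$ changes the Hessian by at most $\rho$.\done

\textbf{Proof of Corollary~\ref{cor}.}
In the original units take $\delta=1/100$ and $\lambda=\delta\varepsilon^2/(64\Delta)$. Then $R=16\Delta/(\delta\varepsilon)$. On the ball of radius $2R$, the regularizer changes the gradient by at most $\varepsilon/2$ and the Hessian by at most $\varepsilon/4$. By Lemma~\ref{lem:lora}, $\Lambda$ and $\kappa$ are polynomial in the listed quantities. Take $\gamma=\min\{1,\varepsilon/(4\Lambda)\}$. For a polynomially large $T$, the two theorems show that with probability $0.95$ the claimed bounds fail in at most $5\%$ of the rounds.\done

\section{Communication Lower Bound}

We now show that Theorem~\ref{thm:main} has no analogue under smoothness and bounded gradients alone. Consider any protocol in which client $i$ outputs $x_i$ as a measurable function of its own $m\ge1$ i.i.d.\ samples, a seed containing all randomness, and the bit string it has received. The strings may depend arbitrarily on the seed, all samples and the data distribution. Let $b$ bound their expected length, averaged over the clients. This model covers every topology and any number of rounds, with or without a server.

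\begin{theorem}\label{thm:lower}
There are absolute constants $c,C$ with the following property. Let $p_1=rd_1\ge C$, $R\ge1$, $n\ge CR^4$ and $\sigma_r(A_0)\ge2R$. Suppose a protocol always has $\|x_i\|\le R$. Suppose it achieves $\|\nabla\Phi(\bar x)\|\le c$ with probability at least $1/2$ whenever the sample losses $F(\cdot;\xi)$ are nonnegative, $C$-smooth and $C\sqrt{\log p_1}$-Lipschitz, and $f(W_0)\le C\log p_1$. Then
\[
(1+b)\,m\ \ge\ \frac{c\,p_1}{R^6\log^3p_1}.
\]
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:lower}.

\begin{remark}
The condition on $A_0$ excludes the trivial output $A=B=0$. The bound on the outputs prevents one client from returning $n$ times its own solution. Take $R=C\log p_1$, $\|A_0\|_2=O(R)$, fixed $r$, and $n$ at most polynomial in $d_1$. For convex losses, the guided mode with $Q^t=I$ needs only $b,m\le\mathrm{polylog}(d_1)$, by Corollary~\ref{cor}. With that many samples, general smooth losses need $b=\tilde\Omega(d_1)$.
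\end{remark}

\section{Conclusion}

For i.i.d.\ data and smooth convex losses with bounded gradients, the non-convexity of LoRA does not force a merged adapter to wait for the network to mix. Agreement on one integer per round keeps all clients on one SGD trajectory. With polynomially large batches, they reach this agreement without communicating. The same holds whenever the Hessian is bounded below by a computable matrix that is bounded and Lipschitz in Frobenius norm. For general smooth losses and bounded non-degenerate adapters, the dimension must be paid for in samples or in bits.

\appendix

\section{Pipeline of the Proposed Algorithm}\label{app:pipe}

Algorithm~\ref{alg} lists the steps for convex losses. Under Lemma~\ref{lem:lora}(b), use \eqref{eq:update} with $N=\nabla^2\varphi$ in place of \eqref{eq:lora}. This costs one Hessian--vector product per batch.

\begin{algorithm}[h]
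\caption{\texttt{Sync-LoRA}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eta,\lambda,R,T,K$, mixing matrices $Q^t$, shared seed.
\State Every client sets $A_i=A_0$ and $B_i=0$.
\For{$t=0,\dots,T-1$, at all clients in parallel}
\State Read the probe $(\Omega_A,\Omega_B)$ and the dither $u$ from the seed.
\State Compute $y$ by \eqref{eq:round}, from the local factors or from the pilot's integer.
\State Draw $K$ samples and apply \eqref{eq:lora}.
\State Set $A_i\leftarrow\sum_jq^t_{ij}A_j$ and $B_i\leftarrow\sum_jq^t_{ij}B_j$.
\EndFor
\State \textbf{Return} the factors of a round drawn uniformly using the seed.
\end{algorithmic}
\end{algorithm}

\section{Related Work}

\subsection{Decentralized LoRA and Topology}
DeCAF~\cite{decaf} averages products and refactorizes them. Its bounds retain the spectral gap and assume bounded factors. Alternating updates are adapted to the topology in~\cite{tad}. Freezing $A$~\cite{ffa} removes the bilinearity, but fixes the row space of the adapter. Centralized rates without bounded factors appear in~\cite{mu,wll}. For general decentralized SGD, the analysis of~\cite{takezawa} uses the whole spectrum of the mixing matrix and covers disconnected networks in the convex homogeneous case. A final global merge is studied in~\cite{zhu}, through a bound that depends on the consensus error along the trajectory. \textit{Theorem~\ref{thm:main} trains both factors and needs no connectivity for the gossip step.}

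\subsection{Reproducibility and Shared Randomness}
Reproducible convex optimization is studied in~\cite{ahn}. Rounding with a shared random offset is the basic tool of replicable learning~\cite{ilps}. Exact replication of a mean needs a number of samples linear in the dimension~\cite{hikly}, which is why we round one scalar and let the adapters differ. The closest dimension-free methods move along shared random directions~\cite{mezo,core}, so they pay for positive curvature too. Random matrices appear in the backward pass of feedback alignment~\cite{fa}, although that estimator is biased. Lemma~\ref{lem:saddle} uses the idea of~\cite{cnc} that noise correlated with negative curvature escapes saddles. Here the correlation is a consequence of the algorithm. \textit{The new ingredient is to apply the shared probe only to an indefinite part of the Hessian.}

\subsection{Communication Lower Bounds}
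Bit lower bounds for distributed mean estimation appear in~\cite{davies}. The use of hypercontractivity to bound the probability of agreement comes from common randomness generation~\cite{bm,gr}. Our hard function combines the Hilbert embedding of hyperbolic space~\cite{fh} with a smoothing of Lasry--Lions type~\cite{ll}. \textit{It turns approximate stationarity of an average into exact agreement between two small groups of clients.}

\section{Convergence Analysis}\label{app:conv}

\textbf{Proof of Lemma~\ref{lem:lora}.}
On the ball, $\|Z\|_2\le a$. The derivative $\mathcal J(Z):U\mapsto U_BA+BU_A$ of the weights has operator norm at most $\sqrt2a$, and is $1$-Lipschitz in $Z$. As an operator on $\R^p$, the map $U\mapsto\cH(M)U$ has Frobenius norm $\sqrt{2r}\|M\|$.

(a) These facts give $\|\nabla\varphi\|\le\sqrt2Ga$ and $\|N\|\le\sqrt{2r}G$. They also give the Lipschitz constants $G+2La^2$ for $\nabla\Phi$ and $2\sqrt rLa$ for $\bar N$. The left side of (iii) is exactly \eqref{eq:mono}. By convexity it is at least $-\|M'-M\|\|U\|^2/2\ge-La\|U\|^3$. Since $a\ge2R$, the stated $\Lambda$ suffices.

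(b) The Hessian $\nabla^2\varphi$ is the sum of $\mathcal J^\top\nabla^2F\mathcal J$ and the operator used in (a). Its Frobenius norm is therefore at most $2a^2S_2+\sqrt{2r}G$. Its mean $\bar N=\nabla^2\Phi$ has Frobenius Lipschitz constant at most $C(a^3S_3+\sqrt r\,aS_2)$. Condition (iii) follows from Taylor's formula.

In case (a), the same decomposition bounds the spectral Lipschitz constant of $\nabla^2\Phi$ by $C(a^3L_2+aL)$.\done

For the rest of this section we use the units \eqref{eq:units}. We need a standard moment inequality; see, for example,~\cite{hntw}.

\begin{lemma}\label{lem:mom}
If $s\ge2$ and $\E[Y\mid X]=0$, then $\|X+Y\|_{L^s}^2\le\|X\|_{L^s}^2+s\|Y\|_{L^s}^2$.
\end{lemma}
\textit{Proof.} Put $v(t)=\E\|X+tY\|^s$. Then $v'(0)=0$. By H\"older's inequality, $v''\le s(s-1)v^{1-2/s}\|Y\|_{L^s}^2$. Hence $(v^{2/s})''\le2(s-1)\|Y\|^2_{L^s}$. Integrate twice over $[0,1]$.\done

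Adding the coordinates of $\omega$ one at a time gives $\|M\omega\|_{L^{2s}}\le\sqrt{2s}\|M\|$ for every fixed matrix $M$ with $p$ columns. In particular, $\|y(z)\|_{L^{2s}}\le\sqrt{2s}+\frac12$ when $\|z\|\le1$. For $\|z\|\le1$, $\|x\|\le2$ and $s\ge2$, Cauchy--Schwarz yields
\begin{equation}\label{eq:probe}
\|M(y(z)\omega-x)\|_{L^s}\le4s\|M\|,\qquad \|\Gamma(x,y(z);\xi)\|_{L^s}\le6s .
\end{equation}
Write the pilot's step as $h_t=z^{t+1}-z^t=-\eta(g_t+\zeta_t)$, and let $\E_t$ condition on the history before round $t$. For $t<\tau$ we have $\E_t\zeta_t=0$. By \eqref{eq:probe}, its second and third conditional moments are at most $C$.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:pilot}.}
Let $V=\min\{\Phi_\lambda-\inf\Phi,\lambda/2\}$. If $V(z)<\lambda/2$, then $\|z\|<1$ and $\|\nabla\Phi_\lambda(z)\|\le2$. For every $h$ we then have
\[
V(z+h)\le V(z)+\ip{\nabla\Phi_\lambda(z)}h+3\|h\|^2 .
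\]
For $\|h\|\le1$ this is smoothness on the ball. For $\|h\|>1$ the right side is at least $1$. Hence $\E_tV(z^{t+1})\le V(z^t)-\eta\|g_t\|^2+C\eta^2$ for $t<\tau$. Choose the constant in $\eta$ so that $C\eta^2T\le\Delta$. Summing gives
\[
\E V(z^\tau)+\eta\,\E\sum_{t<\tau}\|g_t\|^2\le2\Delta .
\]
Therefore $\Pr(\tau<T)\le4\Delta/\lambda=\delta$. The second claim follows from $\Delta/(\eta T)\le C\eta$.\done

\noindent\textbf{Proof of Lemma~\ref{lem:sync}.}
Put $e_i^t=x_i^t-z^t$. Let $\theta$ be the smaller of $\tau$ and the first time some error has norm above $\rho$. Define
\[
E_t=\max_i\|e_i^t\one\{t\le\theta\}\|_{L^\chi}.
\]
Fix $t<\theta$ and drop the time index. Subtracting the two updates gives
\begin{equation}\label{eq:err}
e_i^{t+1}=\sum_jq_{ij}\big((1-\eta\lambda)e_j-\eta D_j\big)-\eta\sum_jq_{ij}\big(\bar N(x_j)-\bar N(z)\big)(y\omega-z)-\eta\,\Xi_i,
\end{equation}
where $D_j=\nabla\Phi(x_j)-\nabla\Phi(z)-\bar N(x_j)e_j$. The term $\Xi_i$ collects the sampling errors $\Gamma-\E_\xi\Gamma$. Each sample of client $j$ has weight $q_{ij}/K$, and the pilot's sample, if any, has weight $-1$. The squared weights sum to at most $\sigma^2$.

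Assumption~\ref{as:curv} gives $\|D_j\|\le2\|e_j\|$ and $\ip{D_j}{e_j}\ge-\rho\|e_j\|^2$. Thus
\[
\|(1-\eta\lambda)e_j-\eta D_j\|^2\le\big((1-\eta\lambda)^2+2\eta\rho+4\eta^2\big)\|e_j\|^2\le(1-\eta\lambda)\|e_j\|^2 .
\]
Multiply \eqref{eq:err} by $\one\{t<\theta\}$. By Minkowski's inequality and row-stochasticity, the first sum has $L^\chi$ norm at most $\sqrt{1-\eta\lambda}\,E_t$. The second sum has mean zero given the history. By \eqref{eq:probe}, its $L^\chi$ norm is at most $4\chi E_t$. Given also the probe and the dither, the sampling errors are independent and centered. Each has $L^\chi$ norm at most $12\chi$.

Apply Lemma~\ref{lem:mom} to the probe term and then to each sampling error:
\[
E_{t+1}^2\le(1-\eta\lambda+16\chi^3\eta^2)E_t^2+144\chi^3\eta^2\sigma^2\le(1-\eta\lambda/2)E_t^2+144\chi^3\eta^2\sigma^2 .
\]
Since $E_0=0$, we get $E_t^2\le288\chi^3\eta\sigma^2/\lambda\le(\rho/\mathrm e)^2$. By Markov's inequality, the probability that some error exceeds $\rho$ at a time $t\le\theta$ is at most $nT\mathrm e^{-\chi}\le\delta$. Outside this event, $\theta=\tau$.\done

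\noindent\textbf{Proof of Lemma~\ref{lem:saddle}.}
Put $H_j=\nabla^2\Phi_\lambda(z^j)$, and define $g_\tau=g_{\tau-1}+H_{\tau-1}h_{\tau-1}$. Then
\[
\|g_{j+1}-g_j-H_jh_j\|\le\|h_j\|^2/2\qquad(j<\tau).
\]
Also $\E\|g_\tau\|\le C$, because $\E\sum_{j<\tau}\|h_j\|^2\le C\eta^2T\le C$.

Call $t<\tau$ \emph{bad} if $H_t$ has a unit eigenvector $w$ with eigenvalue $-\gamma_0\le-\gamma$. Fix a bad $t$. For $j\ge t$, put $s_j=\ip w{g_j}$ and $d_j=\|z^j-z^t\|$. For $t\le j<\tau$,
\[
s_{j+1}=(1+\eta\gamma_0)s_j-\eta\ip{H_jw}{\zeta_j}+\epsilon_j,\qquad |\epsilon_j|\le\eta d_j\|g_j\|+\|h_j\|^2/2 .
\]

We first bound the noise from below. Averaging $\zeta_j$ over the sample gives $\bar N(z^j)(y\omega-z^j)$. The rounding error is independent of $\omega$, centered, and has variance $1/12$. Moreover, $H_t\succeq\bar N(z^t)$ implies $\|\bar N(z^t)w\|\ge\gamma$. Therefore
\[
\E_j\ip{H_jw}{\zeta_j}^2\ge\tfrac1{12}\|\bar N(z^j)H_jw\|^2\ge\tfrac1{12}(\gamma^2-3d_j)_+^2 .
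\]

Let $\psi(s)=\sqrt{s^2+b_0^2}$ with $b_0=\eta^{5/12}$. This function is convex, $1$-Lipschitz and increasing in $|s|$. It satisfies $\psi''\ge c/b_0$ on $[-2b_0,2b_0]$ and $|\psi'''|\le C/b_0^2$. Use Taylor's formula when $\|g_j\|\le b_0$ and $d_j\le\gamma^2/6$, and Jensen's inequality otherwise. Since $\eta^3/b_0^2\le\eta^2$,
\begin{equation}\label{eq:gain}
\E_j\psi(s_{j+1})-\psi(s_j)\ge\frac{c\eta^2\gamma^4}{b_0}\one\{\|g_j\|\le b_0,\ d_j\le\gamma^2/6\}-\eta d_j\|g_j\|-C\eta^2 .
\end{equation}

Take $\ell=\lceil\eta^{-5/4}\rceil$ and write $\mathrm{Av}=\frac1{T\ell}\E\sum_{t<\tau}\sum_{t\le j<\min\{t+\ell,\tau\}}$. Lemma~\ref{lem:pilot} gives $\mathrm{Av}\|g_j\|^2\le C\eta$. Splitting $z^j-z^t$ into its drift and its martingale part gives
\[
\mathrm{Av}\,d_j^2\le C(\ell^2\eta^3+\ell\eta^2)\le C\eta^{1/2}.
\]
Let $\pi T$ be the expected number of bad times. At most $\ell$ windows are cut short by $\tau$, so $\mathrm{Av}\,\one\{t\text{ bad}\}\ge\pi-\ell/T$.

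Multiply \eqref{eq:gain} by $\one\{t\text{ bad}\}$ and apply $\mathrm{Av}$. In each window, the increments of $\psi$ telescope to at most $\|g_{\min\{t+\ell,\tau\}}\|$. The left side is thus at most $C\sqrt\eta/\ell+C/T$. Markov's inequality and Cauchy--Schwarz give
\[
\frac{c\eta^2\gamma^4}{b_0}\Big(\pi-\frac\ell T-\frac{C\eta}{b_0^2}-\frac{C\eta^{1/2}}{\gamma^4}\Big)\le C\eta^{7/4}+\frac CT .
\]
Since $1/T\le C\kappa\eta^2$, we conclude that $\pi\le C\kappa\gamma^{-4}\eta^{1/6}$.\done

\section{Proof of the Communication Lower Bound}\label{app:lower}

We build a smooth function whose approximate stationary points all encode a vector to exponential precision.

\begin{lemma}\label{lem:hard}
There is an absolute $c_0\in(0,1)$ with the following property. Let $k\ge1$, $H\ge2$ and $1\le\varrho\le\mathrm e^H$. There are $D\le CkH^3$, a $24$-smooth and $\sqrt{24H}$-Lipschitz function $\tilde g:\R^k\times\R^D\to[0,\infty)$, and a measurable map $\mathrm{dec}:\R^D\to\R^k$ such that:
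\begin{enumerate}
\item[(i)] $\tilde g(w,0)\le CH$ whenever $\|w\|\le\varrho$;
\item[(ii)] if $\|\nabla\tilde g(X_1,X_2)\|\le c_0$, then there is $w$ with $\|X_1-w\|\le1$ such that $\|\mathrm{dec}(X')-w\|\le C\mathrm e^{-H}$ whenever $\|X'-X_2\|\le1$.
\end{enumerate}
\end{lemma}

\textit{Proof.} Fix a small absolute constant $\alpha>0$, and then a much smaller one $\iota>0$. Constants in $O(\cdot)$ depend on neither.

\emph{Step 1: the embedding.} Let $\mathcal D=\{P=(w,s):\|w\|\le\varrho,\ -H\le s\le0\}$ and write $h=\mathrm e^s$. Define
\[
\ell(P,P')=\log\frac{\|w-w'\|^2+h^2+h'^2}{2hh'},\qquad \cK(P,P')=\|w-w'\|^2+\ell(P,P').
\]
Let $\phi_t$ be a feature map with $\ip{\phi_t(w)}{\phi_t(w')}=\mathrm e^{-t\|w-w'\|^2}$. Frullani's integral gives
\[
\ell(P,P')=\frac12\int_0^\infty\big\|\mathrm e^{-th^2}\phi_t(w)-\mathrm e^{-th'^2}\phi_t(w')\big\|^2\,\frac{dt}t .
\]
Hence $\sqrt\ell$ and $\sqrt\cK$ are Hilbert space metrics.

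On $\mathcal D$ we have $\ell\le5H$, and $\cK$ is $C\mathrm e^H$-Lipschitz in each argument. So there is a net $\mathcal N\subset\mathcal D$ with $\log|\mathcal N|\le CkH$, such that moving any point to its net point changes $s$ and $\cK$ by at most $\iota$. The Johnson--Lindenstrauss lemma~\cite{jl} embeds a finite Hilbert set $\mathcal N$ in dimension $C\epsilon^{-2}\log|\mathcal N|$, preserving squared distances within a factor $1\pm\epsilon$. With $\epsilon=\iota/(5H)$ we obtain $\Psi:\mathcal N\to\R^D$ satisfying
\[
\big|\|\Psi(P)-\Psi(P')\|^2-\ell(P,P')\big|\le\iota .
\]
Translate $\Psi$ so that its image contains $0$, and put $E(P)=(w,\Psi(P))$.

\emph{Step 2: the function.} For a probability measure $\mu$ on $\mathcal N$, let $E_\mu=\int E\,d\mu$. Define
\[
g(X)=\min_\mu\Big\{2\|X-E_\mu\|^2+\int\big(\|E-E_\mu\|^2+\alpha(s+H)\big)d\mu\Big\}\ \ge0 .
\]
The expression in braces equals $2\|X\|^2-4\ip X{E_\mu}+\|E_\mu\|^2$ plus a linear function of $\mu$. Therefore the optimal $E_\mu$ is unique and $2$-Lipschitz in $X$, and $\nabla g=4(X-E_\mu)$ is $12$-Lipschitz. Testing with a point mass whose first block is close to $w$, or to the first block of $E_\mu$, gives
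\begin{equation}\label{eq:gb}
g(w,0)\le CH\quad(\|w\|\le\varrho),\qquad g\le\tfrac14\|\nabla g\|^2+CH .
\end{equation}

Suppose $\|\nabla g(X)\|\le\iota$, and let $\mu$ be optimal. By first-order optimality in $\mu$, each atom minimizes $\|E(P)-E_\mu\|^2+\alpha s-\ip{\nabla g(X)}{E(P)}$ over $\mathcal N$. Put $V(P)=\alpha s+\int\cK(P,P')\,d\mu(P')$. Allowing for the net and embedding errors,
\begin{equation}\label{eq:opt}
V(P)\le V(P'')+\iota\big(6+\sqrt{\cK(P,P'')}\big)\qquad\text{for every atom $P$ and all }P''\in\mathcal D .
\end{equation}
From now on $P=(w,s)$ is an atom with the smallest $s$. For an atom $P'$ define
\[
\Theta(P')=\frac{\|w-w'\|^2+h'^2-h^2}{h^2}\ge0,\qquad U=\int\frac{\Theta}{\Theta+2}\,d\mu .
\]
Differentiation gives $\partial_sV(P)=\alpha-U$, and $\partial_s^2V\le1$ everywhere.

\emph{Step 3: the atoms are close together.} Let $r_*=\max\sqrt{\cK(P,P')}$ over the atoms. We claim that $r_*=O(\sqrt\alpha)$.

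First suppose $s>-\alpha$. Let $\bar w$ be the mean first coordinate. Take an atom at the largest distance $d$ from $\bar w$, and replace its first coordinate by $\bar w$. The Euclidean part of $V$ falls by $d^2$. The logarithmic part rises by at most $d^2/(2\mathrm e^{-2\alpha})\le2d^2/3$. By \eqref{eq:opt}, $d^2/3\le\iota(6+2d)$. So $d=O(\sqrt\iota)$, and $r_*^2=O(\iota+\alpha^2)$.

Now suppose $s\le-\alpha$. Taking $P''=(w,s+\alpha)$ in \eqref{eq:opt} gives $0\le\alpha(\alpha-U)+\alpha^2/2+7\iota$, so $U\le2\alpha$. Since $h\le h'\le1$, we have $\cK(P,P')\le\frac32\Theta(P')$. Splitting the integral at $\Theta=1$ gives
\[
\int\sqrt{\cK(P,P')}\,d\mu(P')\le6\alpha r_*+3\sqrt\alpha .
\]
For an atom $P_*$ attaining $r_*$, the triangle inequality yields $V(P_*)-V(P)\ge r_*^2-2r_*(6\alpha r_*+3\sqrt\alpha)$. By \eqref{eq:opt} applied at $P_*$, the left side is at most $\iota(6+r_*)$. This proves the claim.

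\emph{Step 4: the atoms lie near $s=-H$.} Use the affine coordinates $(v',t')=((w'-w)/h,\ s'-s)$. By Step 3, all atoms have coordinates of size $O(\sqrt\alpha)$. In that range the Hessian of
\[
(v,t)\mapsto\log\big(\|v-v'\|^2+\mathrm e^{2t}+\mathrm e^{2t'}\big)
\]
is $I+O(\sqrt\alpha)$ in spectral norm. The other terms of $V$ are convex. Thus $V$ is $\frac12$-strongly convex on the convex hull of the atoms. Comparing $P$ and another atom with their midpoint in \eqref{eq:opt} gives $\|(v',t')\|^2/16\le7\iota$. Hence $U=O(\sqrt\iota)$.

If $s\ge-H+\alpha$, then $P''=(w,s-\alpha)$ gives $0\le\alpha U-\alpha^2/2+7\iota$, which is false for small $\iota$. So $h\le\mathrm e^{1-H}$. Also $\|X-E(P)\|\le\iota/4+\sqrt{r_*^2+\iota}\le1$.

\emph{Step 5: decoding and rescaling.} Let $\mathrm{dec}(X')$ be the first coordinate $\hat w$ of a point $\hat P\in\mathcal N$ whose image under $\Psi$ is nearest to $X'$. If $\|X'-X_2\|\le1$, then $\|\Psi(\hat P)-\Psi(P)\|\le4$, so $\ell(\hat P,P)\le17$. This gives
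\[
\|\hat w-w\|^2\le2\mathrm e^{17}h\hat h-\hat h^2\le\mathrm e^{34}h^2 .
\]
Finally, set $\tilde g=2\sqrt{H(g+H)}$. As $g$ is nonnegative and $12$-smooth, $\|\nabla g\|^2\le24g$. This gives the stated smoothness and Lipschitz constants. By \eqref{eq:gb}, (i) holds, and
\[
\|\nabla\tilde g\|^2\ge\frac{H\|\nabla g\|^2}{\|\nabla g\|^2/4+CH}.
\]
Hence $\|\nabla\tilde g\|\le c_0$ implies $\|\nabla g\|\le\iota$ when $c_0$ is small, and (ii) follows.\done

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Take $H=3\log p_1$, $\varrho=300R$ and $k=\lfloor cp_1/H^3\rfloor$, so that $k+D\le p_1$. We may assume $R\le p_1$ and $k\ge1$, since otherwise the claim is trivial.

\emph{The instance.} Let $X=(X_1,X_2)\in\R^k\times\R^D$ consist of $k+D$ fixed entries of $(W-W_0)A_0^\dagger$. With $\sigma_0=c_0/100$, set
\[
F(W;\xi)=\tilde g(X_1-\xi,X_2),\qquad \xi\sim\mathsf N\big(v,\tfrac{\sigma_0^2}kI\big),\qquad v\sim\mathsf N\big(0,\tfrac{(30R)^2}kI\big).
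\]
The vector $v$ is drawn once. With probability at least $0.99$ we have $\|v\|\le\varrho$, and then the instance meets the hypotheses.

On the ball $\|x\|\le R$, we have $\|AA_0^\dagger-I\|_2\le\frac12$. There, $X$ is a $2$-Lipschitz function of $x$ with $\|X\|\le2R$, and
\[
\|\nabla_B\Phi\|\ge\tfrac12\|\E_\xi\nabla\tilde g(X_1-\xi,X_2)\|\ge\tfrac12\big(\|\nabla\tilde g(X_1-v,X_2)\|-24\sigma_0\big).
\]
So if $\|\nabla\Phi(\bar x)\|\le c_0/4$, Lemma~\ref{lem:hard}(ii) applies at $(X_1(\bar x)-v,X_2(\bar x))$. It gives a vector $w$ with $\|w+v\|\le2R+1$.

\emph{Two groups agree.} Draw two lists of $J=\lceil400R^2\rceil$ independent uniform clients. Let $Y,Y'$ be the means of their samples. The average output of each list has mean squared distance at most $R^2/J$ from $\bar x$. By Markov's inequality and a union bound, all of the following hold with probability at least $0.4$:
\begin{itemize}
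\item the protocol succeeds, and the $2J$ clients are distinct;
\item their received strings have total length at most $200Jb$;
\item $\|Y-v\|\le1$ and $\|Y'-v\|\le1$;
\item the value of $X$ at each list's average output is within $1$ of $X(\bar x)$.
\end{itemize}
Let each group apply $\mathrm{dec}$ to its own value of $X_2$, obtaining $\hat w$ and $\hat w'$. Both are within $C\mathrm e^{-H}$ of $w$, and
\begin{equation}\label{eq:near}
\|\hat w+Y\|\le5R,\qquad\|\hat w'+Y'\|\le5R .
\end{equation}
Partition $\R^k$ by an independent, uniformly shifted grid of cubes of diameter $R$. It separates $\hat w$ from $\hat w'$ with probability at most $k\|\hat w-\hat w'\|/R\le\frac12$. Thus, with probability at least $0.2$, the events above hold and both groups select the same cube.

\emph{Agreement is unlikely.} Fix the received strings to arbitrary values. Condition on the seed, the grid, the distinct client indices, and the deviations of the samples from their group means. These are independent of $(Y,Y')$. Now $\hat w$ is a function of $Y$, and $\hat w'$ is a function of $Y'$. The vectors $Y,Y'$ are centered isotropic Gaussians, with coordinatewise correlation $1-\vartheta$, where
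\[
\vartheta=\frac{\sigma_0^2/(Jm)}{(30R)^2+\sigma_0^2/(Jm)}\ge\frac c{R^4m}.
\]
For a cube $S$, let $\pi_S$ be the probability that the first group selects $S$ and satisfies its inequality in \eqref{eq:near}. Define $\pi'_S$ likewise. This event confines $Y$ to a fixed ball of radius $6R$. Bounding the Gaussian density by its maximum gives $\pi_S,\pi_S'\le(\sqrt{\mathrm e}/5)^k\le\mathrm e^{-k}$.

Gaussian hypercontractivity~\cite[Chapter 11]{od} states that events in $Y$ and $Y'$ of probabilities $\pi,\pi'$ occur together with probability at most $(\pi\pi')^{1/(2-\vartheta)}$. So the probability that \eqref{eq:near} holds and the cubes agree is at most
\[
\sum_S(\pi_S\pi'_S)^{1/(2-\vartheta)}\le\mathrm e^{-k\vartheta/2}\sum_S\sqrt{\pi_S\pi_S'}\le\mathrm e^{-k\vartheta/2}.
\]
There are at most $3^{200Jb+2J+1}$ tuples of $2J$ strings of total length at most $200Jb$. A union bound gives $0.2\le3^{200Jb+2J+1}\mathrm e^{-k\vartheta/2}$. Hence $k\vartheta\le CR^2(1+b)$, that is, $(1+b)m\ge ck/R^6$.\done

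\section{Limitations}

The upper bounds need identically distributed data and uniformly bounded sample gradients. They apply to a modified estimator that accumulates $K$ gradients per round, not to \texttt{Dec-LoRA} with $K$ local steps. They guarantee that adapters can be merged, but do not give a linear speedup in $n$. With $\lambda$, $\delta$ and the problem constants fixed, reaching gradient norm $\varepsilon$ takes $\tilde O(\varepsilon^{-4})$ samples per client in the guided mode. The autonomous mode takes $\tilde O(\varepsilon^{-10})$ when $\nu=1$, and removing the regularizer raises both exponents. We do not claim that these exponents are optimal, and the method has not been tested experimentally.

\end{document}
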